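# Stable Choice of the Tikhonov Regularization Parameter in Gaussian Noise: When It Is Possible and What It Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_\lambda$ be the Tikhonov regularized solution computed from $n$ linear measurements with independent $\mathcal N(0,\sigma^2)$ errors. Robust generalized cross-validation penalizes the influence of the data on $f_\lambda$, but it measures this influence with $\lambda$ held fixed. We ask whether the complete method, including the choice of $\lambda$, can have bounded influence and still have prediction risk close to the minimum for every signal, up to a term $O(\sigma^2/n)$. For known $\sigma$ we answer this for arbitrary spectra. Bounded influence and bounded inefficiency are compatible if and only if a bounded number of eigenvalue scales is crossed while the degrees of freedom quadruple. In that case the infimum of the attainable inefficiencies is an explicit barrier constant of the risk curves, which lies in $[1,2]$. It is approached by a rule whose fitted values are Lipschitz in the data, and the rule does not need $\sigma$ when the minimum risk is small compared with $\sigma^2$. For eigenvalues asymptotically proportional to $i^{-r}$, $r>1$, and minimum risks of order strictly between $\sigma^2/n$ and $\sigma^2$, we evaluate the constant; it is about $1.27$ for $r=4$. For exponentially decaying eigenvalues and fixed $\sigma$, a rule with bounded influence whose risk on the unit ball is at most $(\log n)^p/n$ has risk at least of order $(\log n)/n$ at every point of the half ball. It therefore improves nowhere on the rate guaranteed by an a priori choice.

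**Subject Classifications:** 65J20, 65J22, 62G08, 62J07

## 1 Introduction

Suppose that an element $f_0$ of a Hilbert space $W$ is to be recovered from the data

$$y_i=L_if_0+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the $L_i$ are bounded, linearly independent linear functionals and the $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$ errors. The regularized solution $f_\lambda$ minimizes

$$n^{-1}\sum_{i=1}^n(L_if-y_i)^2+\lambda\|f\|_W^2 . \tag{1.2}$$

Its fitted values are $A(\lambda)y$, where $A(\lambda)$ is the influence matrix. We call $g=(L_1f_0,\dots,L_nf_0)^T$ the signal and measure accuracy by the prediction error $R(\lambda)=n^{-1}\|A(\lambda)y-g\|^2$.

Generalized cross-validation (GCV) [7] selects $\lambda$ by minimizing $V(\lambda)=n\|(I-A)y\|^2/[\operatorname{tr}(I-A)]^2$. Under conditions on the eigenvalues it is asymptotically optimal [15]. It is also erratic. Cross-validation functions can have several local minima [9], and a small change in the data can move the estimate a long way [8, 12].

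Lukas [16], generalizing a criterion of Robinson and Moyeed [19], approached this defect through the influence of the observations. He approximated the average Cook distance by $F(\lambda)=\mu_2(\lambda)V(\lambda)$, where $\mu_2=n^{-1}\operatorname{tr}A^2$, and defined robust GCV (RGCV) by minimizing $\gamma V+(1-\gamma)F$. See [17] for its performance in spline smoothing.

That derivation holds $\lambda$ fixed while an observation is removed. The method actually used, however, is the map

$$\Phi(y)=A(\hat\lambda(y))\,y , \tag{1.3}$$

in which the observations also act through $\hat\lambda$. For a fixed parameter, $\Phi$ has Lipschitz constant at most 1. For GCV and RGCV it jumps wherever the global minimizer jumps. So the question behind RGCV remains. Can $\lambda$ be chosen from the data in such a way that the complete method has bounded influence, and how much accuracy must be given up?

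The known error bounds for data-driven parameters [11, 14, 10, 2] do not control the sensitivity of $\Phi$. Tibshirani and Rosset [20] study the degrees of freedom added by tuning for one particular rule. Blanchard, Hoffmann and Reiß [3] determine limits to adaptation under a different restriction, namely sequential stopping. One can also obtain stability by leaving the family $\{f_\lambda\}$, for instance by averaging [4] or by blockwise Stein shrinkage [6]. We know of no earlier result on the limits of stability within the family.

Here we answer the question for arbitrary spectra. Two quantities, defined in Section 2, decide it.

- $N$ is the largest number of well separated eigenvalues that $\lambda$ passes while $1+\operatorname{tr}A^2$ quadruples.
- $\Gamma(g)\in[1,2]$ is the relative height of the highest barrier between two low points of the risk curve $ER(\lambda)$. It equals 1 if that curve is unimodal.

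In Section 3 we construct, for each $\eta\in(0,1]$, a rule for which $\Phi$ has Lipschitz constant at most $C\sqrt N\eta^{-2}$ and

$$E[R(\hat\lambda)]\le(\Gamma(g)+C\eta)\min_\lambda ER(\lambda)+C\eta^{-3}\sigma^2/n .$$

The constant $C$ is absolute. The noise level may be replaced by an estimate. The Lipschitz bound is then unchanged, and the risk bound holds provided $\min ER\le c\eta^4\sigma^2$.

Section 4 shows that neither $N$ nor $\Gamma$ can be avoided, even if $\sigma$ is known and the influence is bounded only in mean square. The main result is Theorem 4.3. For any family of problems with $\sigma$ known, no rule of bounded influence has bounded inefficiency if $N$ is unbounded. If $N$ is bounded, the infimum of the attainable inefficiencies is exactly the limiting worst case of $\Gamma$. The order $\sqrt N$ of the Lipschitz constant is also optimal up to a factor $\log N$.

Section 5 treats the two standard types of ill-posedness. Suppose first that the eigenvalues are asymptotically proportional to $i^{-r}$ and that $\sigma^2/n\ll\min ER\ll\sigma^2$. The price of stability is then about $1.08$, $1.27$ and $1.39$ for $r=2,4,6$. For any rule that is asymptotically optimal throughout this range, there are signals at which the influence exerted through $\hat\lambda$ is of larger order than the influence counted by $F$. With exponentially decaying eigenvalues, a stable rule that is nearly as good in the worst case as the choice $\lambda=\sigma^2/n$ improves on its guaranteed rate at no point of the half ball.

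All risk statements concern prediction error and normal errors. The signals in the lower bounds may depend on $n$. We have not optimized the absolute constants.

## 2 Spectral representation and the influence of a rule

Let $t_1\ge\dots\ge t_n>0$ be the eigenvalues of $n^{-1}Q$, where $Q$ is the Gram matrix of the representers of the $L_i$. We write all vectors in an orthonormal eigenbasis. Then

$$A(\lambda)=\operatorname{diag}(a_i(\lambda)),\qquad a_i(\lambda)=\frac{t_i}{t_i+\lambda},\qquad 0\le\lambda\le\infty .$$

Every $g\in\mathbb R^n$ is a possible signal, and the smallest element of $W$ with values $g$ has squared norm $\sum_i g_i^2/(nt_i)$. A penalty with a finite dimensional null space is brought to this form by discarding the components that are fitted exactly [21].

We measure errors in units of $\sigma^2/n$. Put

$$\ell(\lambda)=\sigma^{-2}\|Ay-g\|^2,\qquad \rho(\lambda)=E\ell(\lambda)=B(\lambda)+d(\lambda),\qquad \rho^*=\rho^*(g)=\min_\lambda\rho(\lambda),$$

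where $B=\sigma^{-2}\|(I-A)g\|^2$ increases with $\lambda$ and $d=\operatorname{tr}A^2=n\mu_2$ decreases. Let $s=(1+d)^{1/2}$. For $\lambda^-\le\lambda^+$ and $\Delta=A(\lambda^-)-A(\lambda^+)$, comparison of the diagonal entries gives

$$\|\Delta\|_F^2\le d(\lambda^-)-d(\lambda^+),\qquad \sigma^{-2}\|\Delta g\|^2\le B(\lambda^+)-B(\lambda^-). \tag{2.1}$$

Also $d(v\lambda)\le d(\lambda)/v^2$ for $0<v\le1$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute until Section 5. In probabilistic arguments we rescale so that $\sigma=1$.

### Influence

A rule is a measurable map $\hat\lambda:\mathbb R^n\to[0,\infty]$. It may depend on $\sigma$ unless we say otherwise. For the map (1.3), define

$$|D\Phi|(y)=\limsup_{y'\to y}\frac{\|\Phi(y')-\Phi(y)\|}{\|y'-y\|},\qquad \Lambda(g)=\big(E_g|D\Phi|^2\big)^{1/2}.$$

We set $\Lambda(g)=\infty$ if $\Phi$ is not locally Lipschitz, and we call $\Lambda(g)$ the *influence* of the rule at $g$.

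To relate this to RGCV, note that where $\hat\lambda$ is differentiable, the Jacobian of $\Phi$ is $A(\hat\lambda)$ plus a matrix of rank at most one. Hence

$$\sum_k\|\partial\Phi/\partial y_k\|^2=d(\hat\lambda)+|D\Phi|^2+O(1+|D\Phi|). \tag{2.2}$$

The factor $\mu_2$ in $F$ accounts for the first term only.

### The two spectral quantities

For $D\ge1$, let $N(D)$ be the largest number of eigenvalues $\tau_1>\tau_2>\cdots$ that can be chosen from $\{t_i\}$ with

$$\tau_k\ge9\tau_{k+1},\qquad D\le s(\tau_k)^2\le4D. \tag{2.3}$$

Put $N=\max_DN(D)\ge1$. At $\lambda=\min_k\tau_k$, each chosen eigenvalue contributes at least $1/4$ to $d$. Thus $N(D)\le16D$.

For $g\neq0$ define the *barrier*

$$\Gamma(g)=\max\frac{\rho(\lambda)}{\max\{\rho(\lambda^-),\rho(\lambda^+)\}}, \tag{2.4}$$

where the maximum is over $\lambda^-\le\lambda\le\lambda^+$ with $\rho(\lambda^\pm)\le2\rho^*$. Let $\Gamma(0)=1$. For any $\lambda^-\le\lambda\le\lambda^+$ we have $\rho(\lambda)\le B(\lambda^+)+d(\lambda^-)$, so $1\le\Gamma(g)\le2$. Considering the cases $H\le2\rho^*$ and $H>2\rho^*$ separately, we also get

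$$\rho(\lambda)\le\Gamma(g)\rho^*+4(H-\rho^*)\quad\text{whenever }\lambda^-\le\lambda\le\lambda^+\text{ and }\rho(\lambda^\pm)\le H. \tag{2.5}$$

### Two lemmas

When $\sigma$ is unknown we use the estimate

$$\hat\sigma^2=\frac1{n'}\sum_{i>n-n'}y_i^2,\qquad n'=\lceil n/2\rceil . \tag{2.6}$$

The first lemma is a form of the bounds for ordered smoothers due to Kneip [11] and Cao and Golubev [5]. Write $\mathrm{RSS}(\lambda)=\|(I-A)y\|^2$.

**Lemma 2.1** *Let $\sigma=1$, $0<\delta\le1$ and $U(\lambda)=\mathrm{RSS}(\lambda)+2\operatorname{tr}A-\|\varepsilon\|^2$. There is a random variable $\zeta\ge1$ with $E\zeta\le C/\delta$ such that, for all $\lambda$,*

$$\max\big\{|\ell-\rho|,\ |U-\rho|,\ \big|\|A\varepsilon\|^2-d\big|\big\}\le\delta\rho(\lambda)+\zeta .$$

*If $\rho^*\le c\delta^2n$, then $\zeta$ can be chosen so that the same bound holds for $|\hat\sigma^2-1|(\operatorname{tr}A+s^2)$.*

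**Proof** Let $X_t$ be a continuous process on an interval starting at 0, with $X_0=0$ and $E|X_t-X_u|^4\le C|t-u|^2$. Summing the maximal increments over dyadic partitions gives

$$\Big\|\sup_{t\le T}|X_t|\Big\|_{L^4}\le C\sum_{k\ge0}2^{k/4}(2^{-k}T)^{1/2}\le C\sqrt T .$$

If $|X_t|>\delta t+z$ and $k\ge0$ is least with $t\le2^kz/\delta$, then $|X_t|\ge2^{k-1}z$. Markov's inequality, summed over $k$, gives $P(\sup_t(|X_t|-\delta t)>z)\le C(\delta z)^{-2}$. The supremum therefore has mean at most $C/\delta$.

By (2.1), this applies to $\varepsilon^TA\varepsilon-\operatorname{tr}A$ and $\varepsilon^TA^2\varepsilon-d$, indexed by $t=d(\lambda)$. It also applies to $\varepsilon^T(I-A)g$ and $\varepsilon^T(I-A)^2g$, indexed by $t=B(\lambda)$. The three differences in the lemma are fixed linear combinations of these four processes. This proves the first claim after adjusting $\delta$ by a constant factor.

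For the second claim, let $\lambda^*$ minimize $\rho$. For $i>n/2$ we have $a_i(\lambda^*)^2\le2\rho^*/n\le1/4$, so $\sum_{i>n-n'}g_i^2\le4\rho^*$. Expanding (2.6) gives

$$\sqrt n\,|\hat\sigma^2-1|\le8\rho^*/\sqrt n+w\le8\sqrt c\,\delta\sqrt{\rho(\lambda)}+w,$$

where $w$ does not depend on $\lambda$ and $Ew^2\le C$. Moreover $\operatorname{tr}A+s^2\le3\sqrt n\,s\le3\sqrt{n(\rho+1)}$. For small $c$, the quantity to be bounded is thus at most $\delta(\rho+1)+Cw^2/\delta$. □

The second lemma says that $\sqrt N$ bounds the ratio of arc to chord on the regularization path. Write $\dot A=dA/d\lambda$.

**Lemma 2.2** *If $\lambda^-\le\lambda^+<\infty$ and $s(\lambda^-)\le2s(\lambda^+)$, then for every $y$*

$$\int_{\lambda^-}^{\lambda^+}\|\dot A(\lambda)y\|\,d\lambda\le C\sqrt N\,\|(A(\lambda^-)-A(\lambda^+))y\| .$$

**Proof** By (2.3) with $D=s(\lambda^+)^2$, the eigenvalues in $[\lambda^-,\lambda^+]$ fall into at most $N$ groups, each lying within a factor 9 of some number $\tau$. Form two further groups from the eigenvalues above $\lambda^+$ and those below $\lambda^-$.

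On each group and throughout the interval, $|\dot a_i(\lambda)|=t_i/(t_i+\lambda)^2$ equals a product $b_iw(\lambda)$ up to absolute factors. The function $w$ is $(\tau+\lambda)^{-2}$, $1$ and $\lambda^{-2}$ for the three kinds of group. For the coordinates in one group, the arc and the chord are therefore both comparable to $(\sum b_i^2y_i^2)^{1/2}\int w$. Add over the groups and apply the Cauchy–Schwarz inequality. □

## 3 A stable parameter choice method

The method has two steps. The first produces a target for $s(\hat\lambda)$ that depends stably on the data. The second moves along the regularization path at constant speed as the target changes.

Fix $0<\eta\le1$ and put $q=1+\eta$. Let $\hat\sigma$ be either the true $\sigma$ or the estimate (2.6). Define $\lambda_j$ for $j\ge0$ by

$$s(\lambda_j)=\min\{q^j,\sqrt{n+1}\}.$$

Thus $\lambda_0=\infty$. Let $J$ be the first index with $\lambda_J=0$. A subscript $j$ on $A$, $s$, $\rho$ and similar quantities denotes evaluation at $\lambda_j$.

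For $j<k\le J$, the matrix $E_{jk}=(I-A_k)(I-A_j)^{-1}$ maps the residual at $\lambda_j$ to the residual at $\lambda_k$, and $0\le E_{jk}\le I$. For $j<J$, let $\mathcal C_j$ be the convex set of $z\in\mathbb R^n$ such that, for all $j<k\le J$,

$$z^T(I-E_{jk}^2)z\le2\operatorname{tr}(A_k-A_j)+\eta s_k^2,\qquad \|(I-E_{jk})z\|\le3s_k . \tag{3.1}$$

Take $z=(I-A_j)y/\hat\sigma$. The first condition then says that no smaller parameter has a lower estimated risk once it is charged for its influence $n\mu_2$. This is an additive version of the RGCV comparison, with $\eta$ in the role of $(1-\gamma)/\gamma$. The second condition is a comparison of Lepskiĭ's type [13].

Accepting or rejecting $\lambda_j$ would create jumps. We use the distance to acceptance instead, in the spirit of the inverse sensitivity method in differential privacy [1]. Put

$$T_j=\operatorname{dist}\big((I-A_j)y,\hat\sigma\mathcal C_j\big)\ \ (j<J),\qquad T_J=0,\qquad Z=\min_{0\le j\le J}\max\{\hat\sigma s_j,\,T_j/\eta\}. \tag{3.2}$$

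Then $\hat\sigma\le Z\le\hat\sigma s_J$.

If $\hat\sigma=0$, set $\hat\lambda=0$. Otherwise write $Z/\hat\sigma=q^{k+\theta}$, with $k$ an integer and $0\le\theta<1$. Define $\hat\lambda\in[\lambda_{k+2},\lambda_{k+1}]$ by

$$S_k(\hat\lambda;y)=\theta\,S_k(\lambda_{k+2};y),\qquad S_k(\lambda;y)=\int_\lambda^{\lambda_{k+1}}\|\dot A(u)y\|\,du . \tag{3.3}$$

The solution is unique because $y\ne0$.

Let $\hat\jmath$ attain the minimum in (3.2). The residual at $\lambda_{\hat\jmath}$ is within $\eta Z$ of $\hat\sigma\mathcal C_{\hat\jmath}$, and $\|(I-E_{jk}^2)z\|\le2\|(I-E_{jk})z\|$. Hence, for every $l\ge\hat\jmath$,

$$\|(A_l-A_{\hat\jmath})y\|\le3\hat\sigma s_l+\eta Z, \tag{3.4}$$

$$\mathrm{RSS}_{\hat\jmath}-\mathrm{RSS}_l\le\hat\sigma^2\big(2\operatorname{tr}(A_l-A_{\hat\jmath})+\eta s_l^2\big)+12\eta\hat\sigma s_lZ+\eta^2Z^2 . \tag{3.5}$$

**Theorem 3.1** *For every spectrum and either choice of $\hat\sigma$, the map $\Phi$ defined by (3.2) and (3.3) is Lipschitz on $\mathbb R^n$ with constant at most $C\sqrt N\eta^{-2}$.*

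**Proof** The function $s_J\hat\sigma$ is 2-Lipschitz in $y$. Since $E_{jJ}=0$, each $\mathcal C_j$ lies in the ball of radius $3s_J$. So each $T_j$ is 7-Lipschitz and $Z$ is $(7/\eta)$-Lipschitz. Where $\hat\sigma>0$, the function $\omega=\log(Z/\hat\sigma)/\log q$ therefore satisfies

$$|D\omega|\le\frac1{\log q}\Big(\frac7{\eta Z}+\frac2{s_J\hat\sigma}\Big)\le\frac C{\eta^2Z}. \tag{3.6}$$

Regard the fitted vector defined by (3.3) as a function $\Psi(y,\omega)$ of two free variables, with $\omega=k+\theta$. It is continuous across integer values of $\omega$.

First fix $\omega$. By Lemma 2.2, $S_k(\lambda;\cdot)$ is a seminorm bounded by $C\sqrt N\|\cdot\|$. If $\lambda$ and $\lambda'$ solve (3.3) for $y$ and $y'$, it follows that $|S_k(\lambda;y)-S_k(\lambda';y)|\le C\sqrt N\|y-y'\|$. Thus

$$\|\Psi(y,\omega)-\Psi(y',\omega)\|\le|S_k(\lambda;y)-S_k(\lambda';y)|+\|y-y'\|\le C\sqrt N\|y-y'\| .$$

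Next fix $y$, and let $k\ge0$ be any integer with $k\le\omega(y)\le k+1$. On $[k,k+1]$ the curve $\Psi(y,\cdot)$ has speed $S_k(\lambda_{k+2};y)$. We have $s_{\hat\jmath}\le s_{k+1}$ and $\hat\sigma s_{k+2}\le4Z$. So (3.4) gives

$$\|(A_{k+2}-A_{k+1})y\|\le\|(A_{k+2}-A_{\hat\jmath})y\|\le13Z . \tag{3.7}$$

By Lemma 2.2 the speed is at most $C\sqrt NZ$. Together with (3.6), this shows that $|D\Phi|\le C\sqrt N\eta^{-2}$ wherever $\hat\sigma>0$.

Finally, (3.4) with $l=J$ gives $\|y-\Phi(y)\|\le4s_J\hat\sigma(y)$. Hence $|D\Phi|\le9$ wherever $\hat\sigma=0$. A bound on $|D\Phi|$ at every point of $\mathbb R^n$ is a Lipschitz bound. □

**Theorem 3.2** *If $\hat\sigma=\sigma$, then for every spectrum and every signal*

$$E\ell(\hat\lambda)\le(\Gamma(g)+C\eta)\rho^*+C\eta^{-3}. \tag{3.8}$$

*If $\hat\sigma$ is given by (2.6), then (3.8) holds for every signal with $\rho^*\le c\eta^4n$.*

**Proof** Apply Lemma 2.1 with $\delta=\eta^2/180$, and put

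$$e_j=\delta\rho_j+\zeta,\qquad D_0=80(\delta\rho^*+\zeta)/\eta .$$

Let $p$ minimize $\rho_j$ over the indices $j\le J$ with $s_j^2\ge D_0$. If there are none, let $p=J$. Comparing with the first grid point at which $s^2\ge\max\{s(\lambda^*)^2,D_0\}$, or with $\lambda_J$ if there is none, we find

$$\rho_p\le q^2(\rho^*+1+D_0)\le(1+C\eta)\rho^*+C\zeta/\eta . \tag{3.9}$$

We claim that $T_p=0$. Let $p<k\le J$. Then $\rho_p\le\rho_k\le\rho_p+s_k^2\le4\rho^*+9s_k^2$, so

$$e_p\le e_k\le4(\delta\rho^*+\zeta)+9\delta s_k^2\le\eta s_k^2/10 .$$

In particular $\hat\sigma^2\ge0.9$. By Lemma 2.1,

$$\mathrm{RSS}_p-\mathrm{RSS}_k=U_p-U_k+2\operatorname{tr}(A_k-A_p)\le4e_k+2\hat\sigma^2\operatorname{tr}(A_k-A_p).$$

Since $4e_k\le\eta\hat\sigma^2s_k^2$, the first condition in (3.1) holds for $(I-A_p)y/\hat\sigma$. For the second, (2.1) and $\rho_p\le\rho_k$ give $\|(A_k-A_p)g\|^2\le B_p-B_k\le s_k^2$. Also $\|(A_k-A_p)\varepsilon\|^2\le\|A_k\varepsilon\|^2\le1.1s_k^2$. So $\|(A_k-A_p)y\|\le3\hat\sigma s_k$, and the claim follows.

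Almost surely $\hat\sigma>0$, and the claim gives $s_{\hat\jmath}\le Z/\hat\sigma\le s_p$. From (3.5) with $l=p$ we obtain

$$U_{\hat\jmath}-U_p\le2|\hat\sigma^2-1|\operatorname{tr}A_p+14\eta\hat\sigma^2s_p^2\le14\eta s_p^2+14e_p .$$

By Lemma 2.1 and (3.9), both $\rho_{\hat\jmath}$ and $\rho_p$ are therefore at most

$$H=(1+C\eta)\rho^*+C\zeta/\eta .$$

Define $\lambda^\circ$ by $s(\lambda^\circ)=Z/\hat\sigma$. It lies between $\lambda_p$ and $\lambda_{\hat\jmath}$, so (2.5) gives

$$\rho(\lambda^\circ)\le(\Gamma(g)+C\eta)\rho^*+C\zeta/\eta .$$

By construction $\hat\lambda\le\lambda^\circ$ and $s(\hat\lambda)\le q^2s(\lambda^\circ)$. Hence $\rho(\hat\lambda)\le q^4(\rho(\lambda^\circ)+1)$. Now use $\ell(\hat\lambda)\le(1+\delta)\rho(\hat\lambda)+\zeta$ and $E\zeta\le C\eta^{-2}$. □

## 4 Limits on every stable rule

### 4.1 The effect of many eigenvalue scales

Components belonging to well separated eigenvalues enter the fit one after another as $\lambda$ decreases. The signal, however, can grow in all of them at once. The next theorem shows that a stable rule cannot keep up. If it is accurate at one signal, it misses a fixed fraction of an added component whose size can be exponential in $\sqrt{N(D)}$.

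**Theorem 4.1** *There are absolute constants $c_0,C_0$ with the following property. Let $D\ge C_0$, $\nu=N(D)\ge1$ and $M\ge1$, and choose $\nu$ eigenvalues as in (2.3). Given a signal $g$, let $u$ have entries $\pm\nu^{-1/2}$ in the corresponding coordinates, with $u_kg_k\ge0$, and zeros elsewhere. Suppose that*

$$C_0\sqrt D\le h\le c_0\sqrt D\,M^{-1}\exp(c_0\sqrt\nu/M).$$

*If a rule satisfies $E_g\ell(\hat\lambda)\le c_0D$ and $\Lambda(g+\sigma vu)\le M$ for $0\le v\le h$, then*

$$E_{g+\sigma hu}\,\ell(\hat\lambda)\ge10^{-4}h^2 .$$

**Proof** Put $y(v)=g+vu+\varepsilon$, $\hat\lambda_v=\hat\lambda(y(v))$ and $h_0=c_0\sqrt D/M$. Integrating along the segment gives $E\|\Phi(y(h_0))-\Phi(y(0))\|\le Mh_0$. Hence

$$E\|A(\hat\lambda_{h_0})y(0)-g\|\le(\sqrt{c_0}+2c_0)\sqrt D .$$

Lemma 2.1 with $\delta=1/2$ gives $d(\lambda)\le2\|A(\lambda)y(0)-g\|^2+2\zeta$ for all $\lambda$. For small $c_0$ and large $C_0$, Markov's inequality shows that $d(\hat\lambda_{h_0})<D/10$ with probability at least $7/8$. Since $d(3\tau_1)\ge(D-1)/9\ge D/10$, we have

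$$P(\hat\lambda_{h_0}>3\tau_1)\ge7/8 . \tag{4.1}$$

Let $\mathcal I$ be the set of chosen coordinates with $u_k\varepsilon_k\ge0$. Then $P(|\mathcal I|\ge\nu/2)\ge1/2$. For $k\in\mathcal I$ we have $|y_k(v)|\ge v/\sqrt\nu$. So the function

$$\alpha_k(v)=a_k(\hat\lambda_v)=\Phi_k(y(v))/y_k(v)$$

is locally Lipschitz for $v>0$, and almost everywhere

$$|\alpha_k'(v)|\le\big(|D\Phi|(y(v))+1\big)\sqrt\nu/v .$$

Let $\chi(a)=\min\{(a-\tfrac14)_+,\tfrac12\}$ and $\Theta(v)=\sum_{k\in\mathcal I}\chi(\alpha_k(v))$. The coordinate with eigenvalue $\tau$ has $1/4<\alpha_k<3/4$ exactly when $\tau/3<\hat\lambda_v<3\tau$. By (2.3) these intervals are disjoint. Thus, for almost every $v$, at most one term of $\Theta$ has a nonzero derivative, and

$$E|\Theta(h)-\Theta(h_0)|\le2M\sqrt\nu\log(h/h_0)\le2c_0\nu .$$

For small $c_0$ this increment is at most $\nu/16$ with probability at least $3/4$. On the event in (4.1), $\Theta(h_0)=0$.

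With probability at least $1/8$, then, $|\mathcal I|\ge\nu/2$ and $\Theta(h)\le\nu/16$. On this event at most $\nu/8$ members of $\mathcal I$ have $\alpha_k(h)\ge3/4$. So at least $3\nu/8$ of the chosen coordinates of $y(h)-\Phi(y(h))$ have modulus at least $h/(4\sqrt\nu)$, and their joint norm is at least $h/7$. The noise in the chosen coordinates has mean norm at most $\sqrt\nu\le4\sqrt D$. Therefore

$$E\|\Phi(y(h))-g-hu\|\ge h/56-4\sqrt D\ge h/100$$

for large $C_0$. □

### 4.2 The effect of a barrier

We first show that a barrier can always be traced to a single eigenvector. Let $\phi_i$ denote the $i$th unit eigenvector.

**Lemma 4.1** *Suppose that $G=\Gamma(g_0)>1$ is attained in (2.4) at $\lambda^-<\lambda<\lambda^+$. Then $d(\lambda)\ge(G-1)\rho^*(g_0)$, and there are $w\in[0,1]$ and an index $i$ such that*

$$\begin{aligned} d(\lambda)&=G\,[\,w\,d(\lambda^-)+(1-w)\,d(\lambda^+)\,],\\ (1-a_i(\lambda))^2&\ge G\,[\,w(1-a_i(\lambda^-))^2+(1-w)(1-a_i(\lambda^+))^2\,]. \end{aligned} \tag{4.2}$$

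*In particular, $\rho(\lambda)\ge G\rho^*$ for every signal that is a multiple of $\phi_i$.*

**Proof** We have $\rho(\lambda)\ge G\rho(\lambda^+)$ and $B(\lambda)\le B(\lambda^+)$. These give both $d(\lambda)\ge(G-1)\rho^*$ and $d(\lambda)\ge Gd(\lambda^+)$. Since also $d(\lambda)\le d(\lambda^-)$, some $w$ satisfies the first line of (4.2).

Subtracting that line from $\rho(\lambda)\ge G[w\rho(\lambda^-)+(1-w)\rho(\lambda^+)]$ gives $B(\lambda)\ge G[wB(\lambda^-)+(1-w)B(\lambda^+)]$. This is a sum over the coordinates with weights $g_{0,i}^2$, so the second line holds for at least one $i$. The last statement follows by taking a nonnegative combination of the two lines. □

Rescaling the signal by $\sqrt\gamma$ turns $\rho$ into the robust risk $\gamma B+d$ of [16]. So the lemma says that, for the signal $\phi_i$, the parameter $\lambda$ is inefficient for every weight $\gamma>0$. The minimizer of the robust risk jumps over it as $\gamma$ varies. A stable rule has to pass through it.

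**Theorem 4.2** *Suppose that $G=\Gamma(g_0)>1$. For every rule there are a signal $g$, which is a multiple of one eigenvector, and a number*

$$H\ge\max\{G\rho^*(g),\,(G-1)\rho^*(g_0)\}$$

*such that*

$$\big(E_g\ell(\hat\lambda)\big)^{1/2}\ge\sqrt H-2\Lambda(g)-7 .$$

**Proof** Take $\lambda$ and $i$ from Lemma 4.1, and consider the signals $g=h\phi_i$, $h\ge0$. The probability $\pi(h)=P_g(\hat\lambda\le\lambda)$ is continuous in $h$. Write

$$\ell(\hat\lambda)=X^2+Y^2,\qquad X=|\Phi_i-h|,\qquad Y=\Big(\sum_{l\ne i}\Phi_l^2\Big)^{1/2}.$$

By the Gaussian Poincaré inequality, $X$ and $Y$ have variances at most $\Lambda(g)^2$.

On $\{\hat\lambda>\lambda\}$ we have $X\ge\sqrt{B(\lambda)}-|\varepsilon_i|$. On $\{\hat\lambda\le\lambda\}$ we have $Y\ge\|A(\lambda)\varepsilon\|-|\varepsilon_i|$. Moreover $E(\|A\varepsilon\|-\sqrt d)^2\le2\operatorname{tr}A^4/d\le2$. For any random variable $\xi$ and any event $\mathcal A$ of probability at least $1/2$, we have $E(|\xi|\mid\mathcal A)\le(2E\xi^2)^{1/2}$. Taking conditional means of the two inequalities therefore gives

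$$EX\ge\sqrt{B(\lambda)}-\sqrt2(\Lambda(g)+3)\quad\text{if }\pi(h)\le1/2, \tag{4.3}$$

$$EY\ge\sqrt{d(\lambda)}-\sqrt2(\Lambda(g)+3)\quad\text{if }\pi(h)\ge1/2. \tag{4.4}$$

These two bounds hold for any $i$ and any $\lambda\in(0,\infty)$.

If $\pi(h)=1/2$ for some $h$, both bounds apply and give $(E\ell(\hat\lambda))^{1/2}\ge\sqrt{\rho(\lambda)}-2\Lambda(g)-6$. If $\pi>1/2$ everywhere, use (4.4) at $h=0$. If $\pi<1/2$ everywhere, use (4.3) with $h$ so large that $\sqrt{\rho(\lambda)}\le\sqrt{B(\lambda)}+1$. In each case take $H=\rho(\lambda)$ and apply Lemma 4.1. □

### 4.3 The price of bounded influence

Consider any family of problems (1.1) in which $n$ is unbounded and $\sigma$ is known. Call a number $G$ *attainable* if there are constants $M$ and $K$, and a rule for each problem, such that

$$\Lambda(g)\le M\quad\text{and}\quad E_g\ell(\hat\lambda)\le G\rho^*(g)+K\qquad\text{for all }g .$$

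Define

$$\Gamma_\infty=\lim_{D\to\infty}\ \sup\{\Gamma(g):\rho^*(g)\ge D\},$$

where the supremum runs over all problems in the family. These sets are not empty, because $\rho^*(hg)\to n$ as $h\to\infty$ for $g\ne0$.

**Theorem 4.3** *If $N$ is unbounded on the family, no finite $G$ is attainable. If $N$ is bounded, the infimum of the attainable $G$ is $\Gamma_\infty\in[1,2]$. Both statements remain true if $\Phi$ is required to be $M$-Lipschitz.*

*Moreover, in any one problem, suppose that a rule satisfies $\Lambda(g)\le M$ and $E_g\ell(\hat\lambda)\le K(\rho^*+1)$ for all $g$, where $K,M\ge2$. Then*

$$\sqrt N\le C\max\{\sqrt K,\ M\log(KM)\}. \tag{4.5}$$

**Proof** We start with (4.5). Choose $D$ with $N(D)=N$. If $D<\max\{C_0,K/c_0\}$, then $N\le16D$ gives the result. Otherwise $E_0\ell(\hat\lambda)\le K\le c_0D$. Put

$$h=c_0\sqrt D\,M^{-1}\exp(c_0\sqrt N/M).$$

It suffices to prove that $h\le CK\sqrt D$, so we may assume $h\ge C_0\sqrt D$.

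Theorem 4.1 with $g=0$ shows that the rule has risk at least $10^{-4}h^2$ at the signal $hu$. For that signal take $\lambda=v\tau_N$ with $v^2=\sqrt D/h$. This gives

$$\rho^*\le h^2v^2+4D/v^2=5h\sqrt D .$$

So $10^{-4}h^2\le K(5h\sqrt D+1)$, which proves (4.5). The first statement of the theorem follows.

Now let $N$ be bounded. By Theorems 3.1 and 3.2 with small $\eta$, every $G>\Gamma_\infty$ is attained by Lipschitz rules. Signals with $\rho^*$ below a fixed level only affect $K$.

Conversely, let $G$ be attainable. Lemma 2.1 gives $E\ell(\hat\lambda)\ge(1-\delta)\rho^*-C/\delta$ for every $\delta\in(0,1]$, so $G\ge1$. If $\Gamma_\infty>1$, apply Theorem 4.2 to signals $g_0$ with $\rho^*(g_0)\to\infty$ and $\Gamma(g_0)\to\Gamma_\infty$. Then $H\to\infty$ and

$$\sqrt H-2M-7\le\big(GH/\Gamma(g_0)+K\big)^{1/2}.$$

Hence $G\ge\Gamma_\infty$. □

## 5 Mildly and severely ill-posed problems

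We now let $n\to\infty$. We write $a\lesssim b$ if $a\le Cb$, and $a\approx b$ if also $b\lesssim a$. Constants may now depend on those in the assumptions on the spectrum.

### 5.1 Polynomial decay

**Assumption 5.1** For some $r>1$, $t_i\approx i^{-r}$ uniformly in $i\le n$. Also $i^rt_i\to c_*>0$ whenever $i\to\infty$ and $i/n\to0$.

For example, periodic cubic smoothing splines at equally spaced points satisfy this with $r=4$; see [7]. Put $\beta(x)=(1+x^r)^{-2}$ and $\kappa=\int_0^\infty\beta$. Comparison of sums with integrals gives

$$d(\lambda)\approx\min\{(\lambda+t_n)^{-1/r},(\lambda+t_n)^{-2}\},\qquad \operatorname{tr}A\lesssim s^2, \tag{5.1}$$

$$d(\lambda)=(1+o(1))\,\kappa\,(c_*/\lambda)^{1/r}\quad\text{if }\lambda\to0\text{ and }\lambda n^r\to\infty . \tag{5.2}$$

By (5.1), $s(t_i)^2\approx t_i^{-1/r}$, so $N$ is bounded.

The function $-\beta'$ rises from zero to a single maximum and then decreases. Let $x_r$ maximize $(1-\beta(x))/x$, and let $m_r$ be the maximum value. The convex envelope of $\beta$ is then the line $1-m_rx$ on $[0,x_r]$, and $\beta$ itself on $[x_r,\infty)$. Define

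$$\Gamma_r=\max_{0\le x\le x_r}\{\beta(x)+m_rx\}. \tag{5.3}$$

We have $\Gamma_r>1$ because $\beta'(0)=0$. Also $\Gamma_r<2$, and $\Gamma_r\to2$ as $r\to\infty$. Rounded values are given below. The exponent $r=6$ is that of the numerical example in [16].

| $r$ | 2 | 4 | 6 |
|---|---|---|---|
| $\Gamma_r$ | 1.08 | 1.27 | 1.39 |

**Theorem 5.1** *Suppose that Assumption 5.1 holds, $D_n\to\infty$ and $D_n/n\to0$.*

*(a) Let $\eta_n\to0$ with $\eta_n^3D_n\to\infty$ and $\eta_n^4n/D_n\to\infty$. The rule of Section 3 with the estimate (2.6) has Lipschitz constant $O(\eta_n^{-2})$. For all signals with $\rho^*\approx D_n$ it satisfies*

$$E\ell(\hat\lambda)/\rho^*\le\Gamma_r+o(1).$$

*(b) For any sequence of rules there are signals $g=g_n$ with $\rho^*\approx D_n$ such that both*

$$E\ell(\hat\lambda)/\rho^*\ge\Gamma_r-C\Lambda(g)/\sqrt{D_n}-o(1) \tag{5.4}$$

*and*

$$E\ell(\hat\lambda)/\rho^*\ge1+c\min\{1,D_n/\Lambda(g)^2\}-o(1). \tag{5.5}$$

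**Proof** Put $\psi(m)=\min_{x\ge0}\{\beta(x)+mx\}$ for $m>0$.

(a) By Theorems 3.1 and 3.2, it suffices to show that $G=\Gamma(g)\le\Gamma_r+o(1)$. We may assume $G\ge\Gamma_r$. Take $\lambda^-,\lambda,\lambda^+,w$ and $i$ from Lemma 4.1. Then $d(\lambda)\approx d(\lambda^-)\approx D_n$. So the formula in (5.2) holds at all three parameters with error $o(D_n)$. At $\lambda^+$ this includes the case in which $d$ stays bounded.

Put $x=(t_i/\lambda)^{1/r}$, and define $x^\pm$ in the same way. Then (4.2) gives

$$x\ge(G-o(1))[wx^-+(1-w)x^+],\qquad \beta(x)\ge G[w\beta(x^-)+(1-w)\beta(x^+)].$$

Thus $\beta(x)+mx\ge(G-o(1))\psi(m)$ for all $m>0$. If $x\ge x_r$, take $m=-\beta'(x)$, for which the left side equals $\psi(m)$. If $x<x_r$, take $m=m_r$, for which $\psi(m)=1$. In either case $G\le\Gamma_r+o(1)$.

(b) Let $i=\lceil D_n\rceil$, and describe each parameter by $x=(t_i/\lambda)^{1/r}$. Consider the signals $h\phi_i$ with $h^2=\kappa i/m$. By (5.2) and the monotonicity of $d$,

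$$\rho(\lambda)/h^2\to\beta(x)+mx,\qquad \rho^*/h^2\to\psi(m),$$

uniformly for bounded $x$ and for $m$ in compact subsets of $(0,\infty)$.

For $0\le x\le x_r$, put $G(x)=\beta(x)+m_rx\ge1$. The point $(x,\beta(x))/G(x)$ lies on the segment joining $(0,1)$ and $(x_r,\beta(x_r))$. Hence

$$\beta(x)+mx\ge G(x)\psi(m)\qquad\text{for all }m>0 . \tag{5.6}$$

Let $x_0\in(0,x_r)$ attain (5.3), let $\lambda$ be the corresponding parameter, and put $\pi=P(\hat\lambda\le\lambda)$. Since $\psi\le1$ and $\psi(m)\to0$ as $m\to0$, we can fix $m_-<m_+$ with

$$\beta(x_0)\ge2\psi(m_-),\qquad m_+x_0\ge2\psi(m_+).$$

If $\pi\le1/2$ at $m_-$, choose that signal. Then $B(\lambda)\ge(2-o(1))\rho^*$, and (4.3) gives (5.4). If instead $\pi\ge1/2$ at $m_+$, choose that signal. Then $d(\lambda)\ge(2-o(1))\rho^*$, and (4.4) gives (5.4). In the remaining case choose $m\in(m_-,m_+)$ with $\pi=1/2$. Then (4.3), (4.4) and (5.6) give (5.4).

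For (5.5), Lemma 2.1 with $\delta=D_n^{-1/2}$ gives $E\ell(\hat\lambda)\ge(1-o(1))E\rho(\hat\lambda)-o(D_n)$. It therefore suffices to show that

$$P\big(\rho(\hat\lambda)\ge(1+c)\rho^*\big)\ge c\min\{1,D_n/\Lambda(g)^2\}-o(1). \tag{5.7}$$

In the first two cases the left side is at least $1/2$.

In the third case, put $a=a_i(\lambda)$, which does not depend on $n$. By (5.6) there is a fixed $b>0$ such that, for large $n$, $|a_i(\hat\lambda)-a|\le2b$ implies $\rho(\hat\lambda)\ge(1+c)\rho^*$. The variable $\xi=\Phi_i/h$ differs from $a_i(\hat\lambda)$ by at most $|\varepsilon_i|/h$. So the left side of (5.7) is at least $p_0-o(1)$, where $p_0=P(|\xi-a|<b)$.

We may suppose that $p_0\le1/8$ and $\Lambda(g)<\infty$. Since $\pi=1/2$, the events $\xi\ge a+b$ and $\xi\le a-b$ then each have probability at least $1/4$ for large $n$. Let $\bar\xi$ be $\xi$ truncated to $[a-b,a+b]$. The Gaussian inequality $E|\bar\xi-E\bar\xi|\le CE\|\nabla\bar\xi\|$ (see [18]) and the Cauchy–Schwarz inequality give

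$$b/2\le C\Lambda(g)\sqrt{p_0}/h .$$

Since $h^2\approx D_n$, this proves (5.7). □

The influence counted by $F$ at the optimal parameter is $d(\lambda^*)\lesssim D_n$. In view of (2.2), inequality (5.4) says that the price $\Gamma_r$ must be paid whenever the choice of $\lambda$ adds only $o(D_n)$ to it. Inequality (5.5) says that asymptotic optimality at the signals $g_n$ forces $\Lambda(g_n)^2/D_n\to\infty$. These signals need not be large in $W$, since the corresponding solutions have $\|f_0\|_W^2\approx\sigma^2D_n^{r+1}/n$.

For polynomial decay the second step of the method can be simplified, and its stability extends to the solution itself. For fixed $\lambda$, the map $y\mapsto f_\lambda\in W$ has the standard Lipschitz bound $(4n\lambda)^{-1/2}$.

**Proposition 5.1** *Under Assumption 5.1, replace (3.3) by $\hat\lambda=(1-\theta)\lambda_{k+1}+\theta\lambda_{k+2}$. Then (3.8) holds as in Theorem 3.2, and $\Phi$ has Lipschitz constant $O(\eta^{-2})$. Wherever $\hat\sigma>0$, the map $y\mapsto f_{\hat\lambda(y)}\in W$ has pointwise Lipschitz constant at most*

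$$C\eta^{-2}\,[n(\hat\lambda+t_n)]^{-1/2}.$$

**Proof** The proof of Theorem 3.2 uses (3.3) only through $\hat\lambda\in[\lambda_{k+2},\lambda_{k+1}]$.

We have $d_{k+2}\le5d_{k+1}$. By (5.1), each $t_i+\lambda$ therefore varies by a bounded factor over this interval. With $\Delta_i=a_i(\lambda_{k+2})-a_i(\lambda_{k+1})$, it follows that $|\partial a_i/\partial\theta|\lesssim\Delta_i$. The bound for $\Phi$ now follows from (3.6) and (3.7), with points where $\hat\sigma=0$ treated as before.

For the solution, recall that $n\|f_\lambda\|_W^2=\sum a_i^2y_i^2/t_i$. At a fixed parameter, $a_i^2/t_i\le(\lambda+t_n)^{-1}$. For the dependence on $\theta$, use $\Delta_i/t_i\le(1-a_i(\lambda_{k+1}))/(t_n+\lambda_{k+2})$ to get

$$\sum_i\frac{\Delta_i^2y_i^2}{t_i}\le\frac{\mathrm{RSS}_{k+1}-\mathrm{RSS}_{k+2}}{t_n+\lambda_{k+2}}\lesssim\frac{Z^2}{\hat\lambda+t_n}.$$

The last step uses $\mathrm{RSS}_{k+1}\le\mathrm{RSS}_{\hat\jmath}$, (3.5) and (5.1). Combining this with (3.6) completes the proof. □

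### 5.2 Exponential decay

Suppose now that $t_i\approx e^{-bi}$ uniformly in $i\le n$, for some $b>0$, and that $\sigma$ is fixed. The a priori choice $\lambda=\sigma^2/n$ has influence at most 1. On the unit ball of $W$ it has $B\le1/4$ and $d\lesssim\log n$, so its risk is $O(\log n)$. The minimum risk $\rho^*$ can be much smaller, and the purpose of a data-driven rule is to exploit this. The last theorem shows that a stable rule cannot do so.

**Theorem 5.2** *Let $t_i\approx e^{-bi}$, and let $\sigma$ and $p\ge1$ be fixed. Suppose that, for all $f_0$ with $\|f_0\|_W\le1$, a sequence of rules satisfies*

$$\Lambda(g)\le M_n=o\big(\sqrt{\log n}/\log\log n\big),\qquad E_g\ell(\hat\lambda)\lesssim(\log n)^p .$$

*Then, for all large $n$,*

$$E_g\ell(\hat\lambda)\ge c\log n\qquad\text{for every }f_0\text{ with }\|f_0\|_W\le1/2 .$$

**Proof** We may take $M_n\ge1$. Put $D=(\log n)/(8b)$. Summing geometric series gives $d(t_i)=i+O(1)$. Hence $N(D)\gtrsim\log n$, and the eigenvalues in (2.3) are at least $cn^{-1/2}$.

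By the assumption on $M_n$, the value $h=(\log n)^p$ is admissible in Theorem 4.1 for large $n$. The perturbation $\sigma hu$ comes from an element of $W$ of norm at most $C\sigma hn^{-1/4}$, which tends to zero. So the whole segment in that theorem stays in the unit ball when $\|f_0\|_W\le1/2$.

If $E_g\ell(\hat\lambda)\le c_0D$ for such an $f_0$, the risk at the end of the segment would be at least $10^{-4}(\log n)^{2p}$. This contradicts the hypothesis for large $n$. □

## References

[1] Asi, H., Duchi, J.C.: Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. Adv. Neural Inf. Process. Syst. **33** (2020)

[2] Bellec, P.C., Zhang, C.-H.: Second-order Stein: SURE for SURE and other applications in high-dimensional inference. Ann. Statist. **49**, 1864–1903 (2021)

[3] Blanchard, G., Hoffmann, M., Reiß, M.: Early stopping for statistical inverse problems via truncated SVD estimation. Electron. J. Statist. **12**, 3204–3231 (2018)

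[4] Breiman, L.: Heuristics of instability and stabilization in model selection. Ann. Statist. **24**, 2350–2383 (1996)

[5] Cao, Y., Golubev, Y.: On oracle inequalities related to smoothing splines. Math. Methods Statist. **15**, 398–414 (2006)

[6] Cavalier, L., Tsybakov, A.B.: Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. Math. Methods Statist. **10**, 247–282 (2001)

[7] Craven, P., Wahba, G.: Smoothing noisy data with spline functions. Numer. Math. **31**, 377–403 (1979)

[8] Efron, B.: Selection criteria for scatterplot smoothers. Ann. Statist. **29**, 470–504 (2001)

[9] Hall, P., Marron, J.S.: Local minima in cross-validation functions. J. Roy. Statist. Soc. Ser. B **53**, 245–252 (1991)

[10] Jahn, T., Kirilin, M.: Convergence of generalized cross-validation with applications to ill-posed integral equations. arXiv:2506.14558 (2025)

[11] Kneip, A.: Ordered linear smoothers. Ann. Statist. **22**, 835–866 (1994)

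[12] Kou, S.C., Efron, B.: Smoothers and the $C_p$, generalized maximum likelihood, and extended exponential criteria: a geometric approach. J. Amer. Statist. Assoc. **97**, 766–782 (2002)

[13] Lepskiĭ, O.V.: On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. **35**, 454–466 (1990)

[14] Li, H., Werner, F.: Empirical risk minimization as parameter choice rule for general linear regularization methods. Ann. Inst. H. Poincaré Probab. Statist. **56**, 405–427 (2020)

[15] Li, K.-C.: Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. Ann. Statist. **14**, 1101–1112 (1986)

[16] Lukas, M.A.: Robust generalized cross-validation for choosing the regularization parameter. Inverse Problems **22**, 1883–1902 (2006)

[17] Lukas, M.A., de Hoog, F.R., Anderssen, R.S.: Performance of robust GCV and modified GCV for spline smoothing. Scand. J. Statist. **39**, 97–115 (2012)

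[18] Pisier, G.: Probabilistic methods in the geometry of Banach spaces. In: Probability and Analysis, Lecture Notes in Math. 1206, pp. 167–241, Springer, Berlin, 1986

[19] Robinson, T., Moyeed, R.: Making robust the cross-validatory choice of smoothing parameter in spline smoothing regression. Commun. Statist. Theory Meth. **18**, 523–539 (1989)

[20] Tibshirani, R.J., Rosset, S.: Excess optimism: how biased is the apparent error of an estimator tuned by SURE? J. Amer. Statist. Assoc. **114**, 697–712 (2019)

[21] Wahba, G.: Spline Models for Observational Data. SIAM, Philadelphia, 1990
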